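\documentclass[12pt]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathAlphabet{\mathcal}{OMS}{cmsy}{m}{n}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\oX}{\overline{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\her}{\mathrm{h}}

\begin{document}

\title{Pathwise Stable Drift Estimation for fOU Processes\\ and the Sharp Price of Stability}
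\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the drift matrix of a multi-dimensional fractional Ornstein-Uhlenbeck process from one path on $[0,T]$. For every Hurst parameter $H\in(0,1)$ and every drift whose eigenvalues have positive real parts, we construct explicit estimators that are strongly consistent, asymptotically normal, and Lipschitz near the observed path with a constant independent of $T$. They use no L\'evy area and remain strongly consistent on arbitrary grids with vanishing mesh. We then determine the cost of such stability. In the symmetric model it is zero. For an off-diagonal entry of a general drift, the least asymptotic risk with Lipschitz constant $L$ exceeds the efficiency bound by an amount of exact order $L^{-1/H}$ in the uniform distance, and $L^{-1/(H-\alpha)}$ in the $\alpha$-H\"older distance. Unless $H=\frac12$, the order is the same in an $\alpha$-H\"older rough path distance. In the mean-square distance we find the least risk exactly.
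\end{abstract}

\noindent{\bf Keywords}. FOU processes, Pathwise stability, L\'evy area, Strong consistency, Local minimax risk, High-frequency data.

\smallskip
\noindent{\bf MSC[2020]}: 62M09, 62F12, 62F35, 60G22, 60L20.

\section{Introduction}

The trajectory of a random process is never recorded exactly: it is sampled, interpolated and rounded. A limit theorem for an estimator is therefore most useful when the estimator depends on the path in a controlled way. Since drift parameters are learned over long time intervals, this control should not deteriorate as the interval grows.

We study this issue for the fractional Ornstein-Uhlenbeck (fOU) process
\begin{equation}\label{sde}
dX_t=-\Gamma X_t\,dt+\Sigma\,dB^H_t,\qquad X_0=x_0\in\R^d,
\end{equation}
where $B^H$ is a $d$-dimensional fractional Brownian motion (fBM). The Hurst parameter $H$ and the invertible matrix $\Sigma$ are known. The matrix $\Gamma$ is to be estimated from one path on $[0,T]$.

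For $d=1$, likelihood, least squares and moment estimators are well understood; see \cite{KLB,HN,HNZ,CT}. In higher dimensions, Liu, Nualart and Tindel \cite{LNT} proved local asymptotic normality for $H>\frac12$. Recently Marushkevych and Wallbrink \cite{MW} obtained non-asymptotic error bounds for a likelihood-based estimator, for all $H$ and for non-symmetric drifts. Thus estimation at rate $\sqrt T$ from an exact continuous record is already available in the generality considered here.

Less is known about dependence on the path. For diffusions, Diehl, Friz and Mai \cite{DFM} showed that the maximum likelihood estimator can be discontinuous in the uniform distance when $d=2$, and that rough path distances restore continuity. Qian and Xu \cite{QX} treated \eqref{sde} for $\frac13<H\le\frac12$ and symmetric positive-definite $\Gamma$. Their estimator is built on an It\^o-type rough path over $X$. It is strongly consistent and, for fixed $T$, continuous in the $p$-variation rough path distance. Given $n$ observations of both levels of the rough path at spacing $h$, they obtain strong consistency if $nh\to\infty$ and $nh^p\to0$ for some $p$ in a subinterval of $(1,1+H)$. As they point out, their rough path depends on the unknown $\Gamma$.

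We improve these results in four ways. First, we construct estimators for all $H\in(0,1)$ and all $\Gamma$ whose eigenvalues have positive real parts. They are computed from the path alone, are strongly consistent and asymptotically normal, and are Lipschitz near the observation, uniformly in $T$, for the weak norm $(T^{-1}\int_0^T|x_t|^2dt)^{1/2}$ (Theorem \ref{thm-est}). Second, on every compact set of symmetric positive-definite drifts we give an estimator that is both efficient and globally Lipschitz (Theorem \ref{thm-sym}).

Third, we show that our estimators are optimal among all stable ones. Let $V_0$ be the least local asymptotic risk for a linear functional of $\Gamma$, and $V(L)$ the least risk of estimators with Lipschitz constant $L$. Our main result, Theorem \ref{thm-main}, says that either $V(L)=V_0$ for large $L$, or
\begin{equation}\label{price}
V(L)-V_0\asymp L^{-1/(H-\alpha)}\qquad(L\to\infty)
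\end{equation}
in the $\alpha$-H\"older distance, $0\le\alpha<H$. The first alternative holds exactly when an explicit matrix is symmetric. The second holds for every off-diagonal entry of an unrestricted drift. If $H\ne\frac12$, then \eqref{price} persists in a time-averaged rough path distance. So, in this long time sense, the L\'evy area reconciles efficiency and stability only for Brownian noise. Fourth, for discrete data we prove strong consistency whenever the mesh tends to zero and the horizon to infinity, and a central limit theorem under a weaker mesh condition than the one used for consistency in \cite{QX} (Theorem \ref{thm-disc}).

Minimizing variance under a robustness constraint goes back to Hampel \cite{Ham}. For independent samples, Garc\'ia Trillos, Jaffe and Sen \cite{GJS} studied the mean squared gradient of an estimator, and Jaffe, Yang, Garc\'ia Trillos and Sen \cite{JYGS} proved a Cram\'er-Rao inequality for weighted sums of this quantity and the variance. Proposition \ref{prop-ms} is a counterpart of their inequality for one long dependent path. That quadratic inequality does not reach the uniform, H\"older or rough path distances. For these we use bounded oscillating perturbations that are correlated with the score but have almost no effect on the L\'evy area. We also borrow several standard devices: Whittle-type quadratic forms \cite{FT}, Le Cam's one-step correction \cite{vdV}, the van Trees argument \cite{GL}, and the representation of a score by Malliavin calculus \cite{Gob}.

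Section \ref{sec-pre} defines the distances and the risk. Section \ref{sec-long} treats the long time behavior of quadratic functionals of $X$. The estimators are constructed in Section \ref{sec-est} and shown to be optimal in Section \ref{sec-price}. Section \ref{sec-disc} deals with high-frequency data.

\section{Spectral representation and path distances}\label{sec-pre}

Replacing $X$ by $\Sigma^{-1}X$ and $\Gamma$ by $\Sigma^{-1}\Gamma\Sigma$, we assume that $\Sigma=I$. Distances and symmetry refer to these coordinates. Matrices carry the Frobenius product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We fix a linear subspace $\cE\subset\R^{d\times d}$, for example all matrices or the symmetric ones. The parameter set $\Theta$ consists of those $\Gamma\in\cE$ whose eigenvalues have positive real parts. We write $X^\Gamma$ when the drift has to be shown, and $\partial_U$ for the derivative in $\Gamma$ in the direction $U\in\cE$.

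The horizon $T\ge2$ is an integer; for other horizons one discards the record after $\lfloor T\rfloor$. Constants $c,C>0$ are non-random, independent of $T$, and locally uniform in $\Gamma$. We put
\[
\gamma=2H-1,\qquad \beta=\frac1{1+2H},\qquad c_H=\sin(\pi H)\int_0^\infty t^{2H}e^{-t}dt .
\]

\subsection{FOU processes as filtered white noise}

Let $\widehat x(\omega)=\int e^{-i\omega t}x_t\,dt$ and $d\mu=d\omega/2\pi$. A \emph{symbol} is a matrix function $k$ on $\R$ with $k(-\omega)=\overline{k(\omega)}$. We denote its Fourier multiplier by $k(D)$ and its Hermitian part by $k^\her=(k+k^*)/2$. Define
\[
m=c_H^{1/2}|\omega|^{1/2-H},\qquad r=(i\omega+\Gamma)^{-1},\qquad a=mr,\qquad f=aa^* .
\]
Let $W$ be an isonormal Gaussian process on $\cH=L^2(\R;\R^d)$. We realize the derivative of $B^H$ as $m(D)W$, using the same $W$ for all $\Gamma$. Then $\oX=a(D)W$ is the stationary solution of the differential equation in \eqref{sde}; cf.\ \cite{CKM}. It is ergodic, has spectral density $f$, and satisfies $\E|\oX_t-\oX_s|^2\le C|t-s|^{2H}$. Moreover,
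\begin{equation}\label{trans}
X_t=\oX_t+e^{-\Gamma t}(x_0-\oX_0).
\end{equation}

We denote the Malliavin derivative by $\nabla$ and its adjoint by $\delta$; see \cite{Nua}. If $B$ is a Hilbert-Schmidt operator on $\cH$, then $BW$ is a random element of $\cH$ with $\E|BW|_\cH^2=\|B\|_\HS^2$. The variable $I_2(B)=\delta(BW)$ is the centered quadratic form with kernel $B$. It depends only on $B+B^*$ and has variance $\frac12\|B+B^*\|_\HS^2$.

\subsection{Distances between observations}

Write $x_{s,t}=x_t-x_s$. For a path $x$ and a two-parameter function $\mathbb Y$, set
\[
|x|_{\alpha,n}=\sup_{[n-1,n]}|x|+\sup_{n-1\le s<t\le n}\frac{|x_{s,t}|}{(t-s)^\alpha},\qquad
|\mathbb Y|_{2\alpha,n}=\sup_{n-1\le s<t\le n}\frac{|\mathbb Y_{s,t}|}{(t-s)^{2\alpha}} .
\]
We use the distances given by the following norms.
\begin{itemize}
\item[(M)] The mean-square norm $\|x\|_T=(T^{-1}\int_0^T|x_t|^2dt)^{1/2}$. In this case we set $\alpha=0$.
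\item[(H)] The H\"older norm $\max_{n\le T}|x|_{\alpha,n}$, where $0\le\alpha<H$. For $\alpha=0$ this is the uniform norm up to a factor of at most $3$.
\item[(R)] The rough path norm $(T^{-1}\sum_{n\le T}(|x|_{\alpha,n}+|\mathbb Y|_{2\alpha,n})^2)^{1/2}$ of a pair $(x,\mathbb Y)$, where $\frac13<\alpha\le\frac12$ and $\alpha<H$.
\end{itemize}
The chosen norm is denoted by $\|\cdot\|$. Each of them dominates $\|\cdot\|_T$. So does the $p$-variation distance of \cite{QX}, for paths with a common starting point.

In cases (M) and (H) the observation is $\bX=X$. In case (R) it is the canonical lift $\bX=(X,\mathbb X)$, where $\mathbb X_{s,t}=\int_s^tX_{s,u}\otimes\circ\,dX_u$. Since $X-B^H$ is $C^1$, this is a translate of the lift of fBM constructed in \cite{CQ}. Almost surely $\bX$ belongs to the closure $\mathcal X_T$ of the smooth paths, or of their lifts. This space is separable, and balls are taken in it.

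\begin{lem}\label{lem-couple}
If $\Gamma_T=\Gamma+O(T^{-1/2})$, then $\|\bX^{\Gamma_T}-\bX^\Gamma\|\to0$ in probability.
\end{lem}
\begin{proof}
The difference $v=X^{\Gamma_T}-X^\Gamma$ solves $v'=-\Gamma_Tv-(\Gamma_T-\Gamma)X^\Gamma$ with $v_0=0$. Hence $\eta:=\sup_{[0,T]}(|v|+|v'|)\le CT^{-1/2}\sup_{[0,T]}|X^\Gamma|$. This tends to zero in probability, because $\E\sup_{[0,T]}|X^\Gamma|^4\le CT$. By integration by parts, the second levels on $[n-1,n]$ differ by at most $C(t-s)\eta(\eta+\sup_{[n-1,n]}|X^\Gamma|)$. As $2\alpha\le1$, this settles case (R) too.
\end{proof}

\subsection{Stability and risk}

Fix $\Gamma\in\Theta$ and $A\in\cE\setminus\{0\}$. An estimator of $\langle A,\Gamma\rangle$ is a sequence $F=(F_T)$ of real Borel functions on the spaces $\mathcal X_T$. We call it \emph{$L$-stable} at $\Gamma$ if for every $L'>L$ there is an $\varepsilon>0$ such that
\[
\mathbb P\big(F_T\text{ is $L'$-Lipschitz on the open ball of radius $\varepsilon$ about }\bX^\Gamma\big)\to1 .
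\]
The centers of such balls form a closed set, so this is an event. The local asymptotic risk of $F$ is
\[
\cR(F)=\sup_{b>0}\ \liminf_{T\to\infty}\ \sup_{\Gamma'\in\Theta,\ |\Gamma'-\Gamma|\le b/\sqrt T}
\E\Big[b\wedge T\big(F_T(\bX^{\Gamma'})-\langle A,\Gamma'\rangle\big)^2\Big].
\]
We define $V(L)$ as the infimum of $\cR(F)$ over all $F$ that are $L$-stable at $\Gamma$.

\section{Long time asymptotics of quadratic functionals}\label{sec-long}

Let $\Pi$ be multiplication by $1_{[0,T]}$. For a bounded symbol $g$ and a symbol $k\in L^2$, put
\[
Q_T(g)(x)=\frac1T\langle\Pi x,g(D)\Pi x\rangle_\cH,\qquad \xi_T(k)=\frac1{\sqrt T}I_2(\Pi k(D)\Pi).
\]
Both depend only on the Hermitian part of the symbol. We shall approximate the fluctuation of $Q_T(g)(X)$ by a variable of the second kind.

\begin{lem}\label{lem-xi}
For $k\in L^2$ we have $\|\Pi k(D)\|_\HS^2=T\int|k|^2d\mu$, and the operators $\Pi k(D)(1-\Pi)$ and $(1-\Pi)k(D)\Pi$ have Hilbert-Schmidt norm $o(\sqrt T)$. Further, $\E\xi_T(k)^2\le2\int|k^\her|^2d\mu$. If $k$ is also bounded, then $\xi_T(k)$ converges in law to $N(0,2\int|k^\her|^2d\mu)$.
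\end{lem}
\begin{proof}
Let $\check k$ be the convolution kernel of $k(D)$. The first squared norm is $T\int|\check k(t)|^2dt$, and the other two equal $\int(|t|\wedge T)|\check k(t)|^2dt=o(T)$. Applied to $k^\her$, this gives the variance bound, with equality in the limit. By diagonalization, $\xi_T(k)$ is a weighted sum of independent centered $\chi_1^2$ variables, with weights bounded by $\|k\|_\infty/\sqrt T$. Lyapunov's theorem gives the last claim.
\end{proof}

\begin{lem}\label{lem-shift}
Let $\Delta_1(u)=\int m^{-2}|a(\cdot+u)-a|^2d\mu$ and $\Delta_2(u)=\int m^{-2}|f(\cdot+u)-f|\,d\mu$. Then
\[
\int|\widehat{1_{[0,T]}}(u)|^2\Delta_j(u)\,du\le C(\log T)^j,\qquad j=1,2.
\]
\end{lem}
\begin{proof}
We have
\[
|a|^2+|\omega a'|^2+|f|+|\omega f'|\le C|\omega|^{-\gamma}(1+\omega^2)^{-1},\qquad m^{-2}=|\omega|^\gamma/c_H,\qquad |\gamma|<1.
\]
Let $|u|\le1$. By scaling, the region $|\omega|\le2|u|$ contributes at most $C|u|$ to either $\Delta_j(u)$. By the mean value theorem, the remaining region contributes at most $Cu^2\int_{2|u|}^\infty\omega^{-2}d\omega$ to $\Delta_1$, and at most $C|u|\int_{2|u|}^\infty\omega^{-1}(1+\omega^2)^{-1}d\omega$ to $\Delta_2$. Thus $\Delta_j(u)\le C|u|(1+\log(1/|u|))^{j-1}$. For $|u|\ge1$,
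\[
\Delta_j(u)\le C+C\int|\omega-u|^\gamma|\omega|^{-\gamma}(1+\omega^2)^{-1}d\omega\le C|u|^{\gamma\vee0}.
\]
It remains to integrate against $|\widehat{1_{[0,T]}}(u)|^2\le T^2\wedge4u^{-2}$.
\end{proof}

\begin{prop}\label{prop-quad}
(i) The whitened record $Y_T=m^{-1}(D)\Pi X$ can be written as
\[
Y_T=r(D)\Pi W+B_TW+y_T,\qquad \|B_T\|_\HS^2\le C\log T,\quad |y_T|_\cH\le C,
\]
with $B_T$ and $y_T$ non-random.

(ii) If $g$ is a Hermitian symbol such that $g$ and $m^2g$ are bounded, then for all $q<\infty$
\begin{equation}\label{quad}
\Big\|Q_T(g)(X)-\int\tr(gf)\,d\mu-\frac{\xi_T(a^*ga)}{\sqrt T}\Big\|_{L^q}\le C_q\|m^2g\|_\infty\frac{(\log T)^2}T .
\end{equation}
In particular, $Q_T(g)(X)\to\int\tr(gf)\,d\mu$ almost surely.
\end{prop}
\begin{proof}
(i) In Fourier variables, $m^{-1}(D)\Pi a(D)-r(D)\Pi$ has the kernel
\[
m(\omega)^{-1}\,\widehat{1_{[0,T]}}(\omega-\omega')\,(a(\omega')-a(\omega)).
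\]
By Lemma \ref{lem-shift} its squared Hilbert-Schmidt norm is at most $C\log T$. This handles $\oX$. The Fourier transform of $\Pi e^{-\Gamma\cdot}$ is $r(I-e^{-(i\omega+\Gamma)T})$, and $r/m\in L^2$. So the second term of \eqref{trans} contributes the image of $x_0-\oX_0$ under a linear map $\R^d\to\cH$ of norm at most $C$.

(ii) Assume $\|m^2g\|_\infty=1$. We expand $TQ_T(g)(X)=\langle Y_T,(m^2g)(D)Y_T\rangle_\cH$ into Wiener chaoses using (i). The operator $r(D)\Pi$ has bounded norm and $r^*m^2gr=a^*ga$. Hence the kernel of the second chaos differs from $\Pi(a^*ga)(D)\Pi$ by $O(\log T)$ in Hilbert-Schmidt norm, and the first chaos has $L^2$ norm $O(\sqrt{\log T})$. For the mean,
\[
T\,\E Q_T(g)(\oX)=\iint|\widehat{1_{[0,T]}}(u)|^2\tr\big(g(\omega)f(\omega+u)\big)\,d\mu(\omega)\,d\mu(u),
\]
which equals $T\int\tr(gf)\,d\mu+O((\log T)^2)$ by Lemma \ref{lem-shift}. Passing from $\oX$ to $X$ adds bounded terms and traces of operators of rank at most $d$ and norm $O(\sqrt{\log T})$. This proves \eqref{quad} for $q=2$, and hypercontractivity gives all $q$. Finally, $\xi_T(a^*ga)$ is bounded in $L^4$, so the Borel-Cantelli lemma gives almost sure convergence.
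\end{proof}

\section{Pathwise stable estimators}\label{sec-est}

\subsection{Construction}

For $U\in\cE$ put $k_U=-Ur$. Then $\partial_Ua=ak_U$ and $\partial_Uf=2ak_U^\her a^*$. At high frequencies,
\begin{equation}\label{high}
k_U^\her(\omega)=\frac{i}{2\omega}(U-U^\top)+O(\omega^{-2}).
\end{equation}
For $\lambda\ge0$ and $\omega\ne0$, let $g_{\lambda,U}(\omega)$ be the unique solution $g$ of the linear equation
\begin{equation}\label{syl}
2fgf+2\lambda(fg+gf)=\partial_Uf .
\end{equation}
It is a Hermitian symbol. Define $J_\lambda:\cE\to\cE$ by $\langle U',J_\lambda U\rangle=\int\tr(g_{\lambda,U}\,\partial_{U'}f)\,d\mu$. Solving \eqref{syl} in an orthonormal eigenbasis of $f(\omega)$, with eigenvalues $f_j$, we see that $J_\lambda$ is self-adjoint and
\begin{equation}\label{J}
\langle U,J_\lambda U\rangle=\frac12\int\sum_{j,l}\frac{|(\partial_Uf)_{jl}|^2}{f_jf_l+\lambda(f_j+f_l)}\,d\mu .
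\end{equation}
Let $\Lambda=\int_0^\infty e^{-\Gamma t}e^{-\Gamma^\top t}dt=\int rr^*d\mu$. Cauchy's theorem gives $\int\tr(k_U^2)\,d\mu=0$. Therefore
\begin{equation}\label{J0}
\langle U,J_0U\rangle=2\int|k_U^\her|^2d\mu=\tr(U\Lambda U^\top),\qquad
g_{0,U}=-\frac{U^\top\Gamma+\Gamma^\top U+i\omega(U^\top-U)}{2m^2}.
\end{equation}
Thus $J_0$ is positive-definite, and by \eqref{J} so is every $J_\lambda$.

For $A\in\cE$ let $g^A_\lambda=g_{\lambda,J_\lambda^{-1}A}$. This symbol is linear in $A$ and satisfies
\begin{equation}\label{unb}
\int\tr(g^A_\lambda\,\partial_Uf)\,d\mu=\langle A,U\rangle,\qquad U\in\cE .
\end{equation}
The variance and the squared Lipschitz constant of our estimator will be
\[
\cV_\lambda=2\int|a^*g_\lambda^Aa|^2d\mu,\qquad \cS_\lambda=4\int|g_\lambda^Aa|^2d\mu .
\]
Put $\Phi(\lambda)=\langle A,J_\lambda^{-1}A\rangle$ and $V_0=\Phi(0)$. By \eqref{syl} and \eqref{unb},
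\begin{equation}\label{Phi}
\cV_0=V_0,\qquad \cV_\lambda+\lambda\cS_\lambda=\Phi(\lambda)\quad(\lambda>0).
\end{equation}

\begin{lem}\label{lem-g}
Let $\phi=m^2/(1+\omega^2)$. For $\lambda$ in a bounded subset of $[0,\infty)$, the symbol $g_\lambda^A$ and its first two derivatives in $\Gamma$ are bounded by
\[
\frac{C|A|}{(1+|\omega|)(\phi+\lambda)} .
\]
In particular, for $\lambda>0$ they satisfy the hypotheses of Proposition \ref{prop-quad}(ii).
\end{lem}
\begin{proof}
Write $f=\phi P$ with $P=(1+\omega^2)rr^*$. Then $cI\le P\le CI$, and each derivative of $P$ in $\Gamma$ is $O((1+|\omega|)^{-1})$. With $\rho=\phi/(\phi+\lambda)$, equation \eqref{syl} reads
\[
\rho PgP+(1-\rho)(Pg+gP)=\frac{\partial_UP}{2(\phi+\lambda)} .
\]
The linear map on the left is positive-definite, uniformly in $\omega$ and $\rho\in[0,1]$, and $\rho$ does not depend on $\Gamma$. This gives the bounds for $g_{\lambda,U}$. It also shows that the integrand defining $J_\lambda$ and its derivatives are $O((1+|\omega|)^{-2})$. Since $J_\lambda$ is positive-definite and decreasing in $\lambda$, its inverse is bounded for bounded $\lambda$. The bounds for $g^A_\lambda$ follow.
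\end{proof}

We start from a preliminary estimator in closed form. For $j=2,3$ define the real matrices
\[
N_j(x)=\frac1T\int\sigma_j\,\widehat{\Pi x}\,(\widehat{\Pi x})^*d\mu,\qquad \sigma_j=\frac{-i\omega}{m^2(1-i\omega)^j}.
\]
Their entries are of the form $Q_T(g)(x)$ with $g$ and $m^2g$ bounded. From $\Gamma\Lambda+\Lambda\Gamma^\top=I$ we get $rr^*=r\Lambda+\Lambda r^*$. Closing the contour in the upper half-plane then gives
\begin{equation}\label{pilot}
\int\sigma_jf\,d\mu=\Gamma(I+\Gamma)^{-j}\Lambda .
\end{equation}
These matrices are invertible. Accordingly, let $\widetilde\Gamma_T(x)$ be the orthogonal projection of $N_2(x)N_3(x)^{-1}-I$ onto $\cE$.

Now fix $\lambda>0$, and indicate by a subscript the drift at which a symbol is computed. Define $\Psi_T(\Gamma',x)\in\cE$ by
\[
\langle A,\Psi_T(\Gamma',x)\rangle=\langle A,\Gamma'\rangle+Q_T(g^A_{\lambda,\Gamma'})(x)-\int\tr(g^A_{\lambda,\Gamma'}f_{\Gamma'})\,d\mu,\qquad A\in\cE .
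\]
Our estimator is
\begin{equation}\label{est}
\widehat\Gamma^\lambda_T(x)=\Psi_T(\widetilde\Gamma_T(x),x).
\end{equation}
We set it equal to zero if $N_3(x)$ is singular or $\widetilde\Gamma_T(x)\notin\Theta$. It does not involve the true drift.

\subsection{Strong consistency and pathwise stability}

\begin{thm}\label{thm-est}
Let $H\in(0,1)$, $\Gamma\in\Theta$, $\lambda>0$ and $A\in\cE$.

(i) $\widehat\Gamma_T^\lambda(X)\to\Gamma$ almost surely.

(ii) For every $L'>\cS_\lambda^{1/2}$ there is a non-random $\varepsilon>0$ such that, almost surely for all large $T$,
\[
|\langle A,\widehat\Gamma_T^\lambda(x)-\widehat\Gamma_T^\lambda(y)\rangle|\le L'\|x-y\|_T
\quad\text{whenever }\|x-X\|_T,\ \|y-X\|_T<\varepsilon .
\]

(iii) If $\Gamma_T=\Gamma+O(T^{-1/2})$ in $\Theta$, then $\sqrt T\langle A,\widehat\Gamma_T^\lambda(X^{\Gamma_T})-\Gamma_T\rangle$ converges in law to $N(0,\cV_\lambda)$. Hence $\langle A,\widehat\Gamma^\lambda\rangle$ has risk $\cV_\lambda$.
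\end{thm}
\begin{proof}
Constants in this proof may depend on $\lambda$ and $A$. By ergodicity, $\|X\|_T$ has a finite non-random limit. For any bounded symbol $g$,
\[
|Q_T(g)(x)|\le\|g\|_\infty\|x\|_T^2,\qquad
|Q_T(g)(x)-Q_T(g)(y)|\le\|g\|_\infty(\|x\|_T+\|y\|_T)\|x-y\|_T .
\]
Proposition \ref{prop-quad} and \eqref{pilot} give $\widetilde\Gamma_T(X)\to\Gamma$ almost surely. They also show that, almost surely for large $T$, the map $\widetilde\Gamma_T$ is smooth and $C$-Lipschitz on a $\|\cdot\|_T$-ball of fixed radius about $X$, with values in a compact convex neighborhood of $\Gamma$ in $\Theta$.

By \eqref{unb}, two terms cancel when $\Psi_T$ is differentiated in $\Gamma'$:
\[
\partial_U\langle A,\Psi_T(\Gamma',x)\rangle=Q_T(\partial_Ug^A_{\lambda,\Gamma'})(x)-\int\tr\big((\partial_Ug^A_{\lambda,\Gamma'})f_{\Gamma'}\big)\,d\mu .
\]
At $(\Gamma,X)$ this tends to zero almost surely. By Lemma \ref{lem-g}, for $|U|\le1$ and $(\Gamma',x)$ in the above neighborhoods,
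\begin{equation}\label{small}
|\partial_U\langle A,\Psi_T(\Gamma',x)\rangle|\le C(|\Gamma'-\Gamma|+\|x-X\|_T)+o(1),
\end{equation}
where $o(1)$ is almost sure and does not depend on $(\Gamma',x)$. Let $g=g^A_{\lambda,\Gamma}$. By the chain rule, if $\|x-X\|_T<\varepsilon$ with $\varepsilon$ small, the derivative of $\langle A,\widehat\Gamma_T^\lambda\rangle$ at $x$ in a direction $v$ equals
\begin{equation}\label{der}
\frac2T\langle g(D)\Pi X,\Pi v\rangle_\cH+O\big((\varepsilon+o(1))\|v\|_T\big).
\end{equation}
The first term is at most $2Q_T(g^2)(X)^{1/2}\|v\|_T$ in modulus, and $4Q_T(g^2)(X)\to\cS_\lambda$ almost surely. This proves (ii). Since $\Psi_T(\Gamma,X)\to\Gamma$ almost surely, \eqref{small} also gives (i).

For (iii), \eqref{quad} shows that $\widetilde\Gamma_T(X^{\Gamma_T})-\Gamma=O_{\mathbb P}(T^{-1/2})$. By \eqref{small} and Lemma \ref{lem-couple},
\[
\widehat\Gamma_T^\lambda(X^{\Gamma_T})=\Psi_T(\Gamma,X^{\Gamma_T})+o_{\mathbb P}(T^{-1/2}).
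\]
By \eqref{unb}, $\int\tr(g(f_{\Gamma_T}-f_\Gamma))\,d\mu=\langle A,\Gamma_T-\Gamma\rangle+O(1/T)$. So \eqref{quad}, applied at $\Gamma_T$, shows that the normalized error is $\xi_T(a_{\Gamma_T}^*ga_{\Gamma_T})+o_{\mathbb P}(1)$. The symbol here tends to $a^*ga$ in $L^2$, and Lemma \ref{lem-xi} completes the proof.
\end{proof}

The Lipschitz constant improves when perturbations are measured in a H\"older norm.

\begin{prop}\label{prop-hold}
In cases (H) and (R), for $0<\lambda\le1$, the estimator $\langle A,\widehat\Gamma^\lambda\rangle$ is $C\lambda^{-\beta(H-\alpha)}$-stable, with $C$ independent of $\lambda$.
\end{prop}
\begin{proof}
Choose $j_0$ with $2^{j_0}\le\lambda^{-\beta}<2^{j_0+1}$. Split the frequencies into $\Omega_{-1}=\{|\omega|<1\}$, the bands $\Omega_j=\{2^j\le|\omega|<2^{j+1}\}$ for $0\le j<j_0$, and $\Omega_{j_0}=\{|\omega|\ge2^{j_0}\}$. We apply Lemma \ref{lem-g} to $g=g_\lambda^A$, using $\phi+\lambda\ge\phi$ for $j<j_0$ and $\phi+\lambda\ge\lambda$ for $j=j_0$. Almost surely,
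\[
\lim_{T\to\infty}Q_T(g^21_{\Omega_j})(X)=\int_{\Omega_j}\tr(g^2f)\,d\mu\le C2^{2jH}.
\]
Let $v$ be the first level of an element of norm one. For $0<u\le1$,
\[
T^{-1}|(\Pi v)(\cdot+u)-\Pi v|_\cH^2\le C(u^{2\alpha}+T^{-1}).
\]
Here the endpoints of $[0,T]$ contribute at most $C/T$ in case (H), and $Cu\le Cu^{2\alpha}$ in case (R). The average of $|e^{i\omega u}-1|^2$ over $u\in[0,2^{-j}]$ is bounded below for $|\omega|\ge2^j$. By Plancherel's theorem, $Q_T(1_{\Omega_j}I)(v)\le C2^{-2j\alpha}$ for all $j\le j_0$ once $T\ge4^{j_0}$. The Cauchy-Schwarz inequality on each band bounds the first term of \eqref{der} by $C\sum_{j\le j_0}2^{j(H-\alpha)}\le C\lambda^{-\beta(H-\alpha)}$. The second term is made small by the choice of $\varepsilon$.
\end{proof}

\subsection{Symmetric drift}

Proposition \ref{prop-ms} below shows that no estimator has risk less than $V_0$. In the symmetric model this value is attained by a globally Lipschitz estimator.

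\begin{thm}\label{thm-sym}
Let $H\in(0,1)$, let $\cE$ be the space of symmetric matrices, and let $\mathcal K\subset\Theta$ be compact. There are maps $\widehat\Gamma_T^0:L^2([0,T];\R^d)\to\cE$ such that
\[
|\widehat\Gamma_T^0(x)-\widehat\Gamma_T^0(y)|\le C\|x-y\|_T\qquad\text{for all }x,y\text{ and }T,
\]
and such that, for every $\Gamma\in\mathcal K$ and $A\in\cE$, we have $\widehat\Gamma_T^0(X)\to\Gamma$ almost surely and $\cR(\langle A,\widehat\Gamma^0\rangle)=V_0$. Theorem \ref{thm-est}(iii) holds for them with $\lambda=0$.
\end{thm}
\begin{proof}
Let $\chi_T=m^{-2}1_{\{1/T\le|\omega|\le T\}}$ and $M_T(x)=T^{-1}\int\chi_T\widehat{\Pi x}(\widehat{\Pi x})^*d\mu$. This matrix is real and symmetric. Since $rr^*=(\omega^2+\Gamma^2)^{-1}$, we have $\int\chi_Tf\,d\mu=(2\Gamma)^{-1}+O(1/T)$. By \eqref{quad}, $(2M_T(X))^{-1}\to\Gamma$ almost surely.

By \eqref{quad}, Lemma \ref{lem-xi} and the delta method, the normalized error of $\langle A,(2M_T)^{-1}\rangle$ under $\Gamma_T=\Gamma+O(T^{-1/2})$ is $\xi_T(a^*ga)+o_{\mathbb P}(1)$, where $g=-2\Gamma A\Gamma/m^2$. The equation $J_0U=A$ now reads $U\Gamma+\Gamma U=4\Gamma A\Gamma$. So $g=g_0^A$ by \eqref{J0}, and the limiting variance is $V_0$.

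It remains to make this estimator Lipschitz. Choose $R^2>\max_{\mathcal K}\int m^{-4}\tr f\,d\mu$, and let $\pi_T$ be the metric projection onto the closed convex set $\{x:Q_T(\chi_T^2I)(x)\le R^2\}$. The map $\pi_T$ is $1$-Lipschitz, and $M_T$ is $2R$-Lipschitz on this set by the Cauchy-Schwarz inequality. Let $\psi:\cE\to\cE$ be a Lipschitz map that equals $M\mapsto(2M)^{-1}$ near $\{(2\Gamma)^{-1}:\Gamma\in\mathcal K\}$. Put $\widehat\Gamma_T^0=\psi\circ M_T\circ\pi_T$.

Both $\|m^2\chi_T^2\|_\infty$ and $\int|a^*\chi_T^2a|^2d\mu$ are $O(T^{|\gamma|})$, and $|\gamma|<1$. So \eqref{quad} shows that $Q_T(\chi_T^2I)(X)-\int\chi_T^2\tr f\,d\mu$ is $O(T^{-c})$ in every $L^q$. Hence $\pi_T$ leaves the observation unchanged, almost surely for large $T$ under $\Gamma$, and with probability tending to one under $\Gamma_T$.
\end{proof}

\section{The price of pathwise stability}\label{sec-price}

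In this section $\Gamma\in\Theta$ and $A\ne0$ are fixed, and constants may depend on them. We put
\[
U_*=J_0^{-1}A .
\]

\subsection{Integration by parts}

Let $F$ be an estimator with $\cR=\cR(F)<\infty$. Fix $U\in\cE$ and $b>0$, and put $\Gamma_\tau=\Gamma+\tau U/\sqrt T$. We give $\tau$ the density $p(\tau)=b^{-1}\cos^2(\pi\tau/2b)$ on $[-b,b]$, for which $\int(p')^2/p=\pi^2/b^2$. Expectation over $W$ and an independent $\tau$ is written $\Eb$.

Choose linear functionals $\ell_1,\ell_2,\dots$ with $\sup_j|\ell_j(x)|=\|x\|$ on the span of $\mathcal X_T$. In cases (H) and (R) we take them to be finite combinations of point evaluations. A function $\varphi(\ell_1,\dots,\ell_l)$ with $\varphi\in C_b^\infty(\R^l)$ is called \emph{cylindrical}.

\begin{lem}\label{lem-red}
Along a subsequence of horizons there are cylindrical functions $G_T$ such that
\[
e_T=\sqrt T\big(G_T(\bX^{\Gamma_\tau})-\langle A,\Gamma_\tau\rangle\big)\qquad\text{satisfies}\qquad\limsup\Eb e_T^2\le\cR .
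\]
If $F$ is $L$-stable and $L'>L$, the $G_T$ can be chosen globally $L'$-Lipschitz.
\end{lem}
\begin{proof}
Truncate $F_T$ to the interval $\{\langle A,\Gamma_\tau\rangle:|\tau|\le b\}$, whose length is $O(T^{-1/2})$. This increases neither the error nor any Lipschitz constant. It also makes the normalized error bounded, so the lower limit of its mean square is at most $\cR$. The $\ell_j$ generate the Borel $\sigma$-field, so cylindrical functions are dense in $L^2$ of the law of $\bX^{\Gamma_\tau}$. This proves the first claim.

Now suppose $F$ is $L$-stable. Call a ball of radius $\varepsilon$ good if $F_T$ is $L'$-Lipschitz on it. Let $O_T$ be the union of the balls of radius $\varepsilon/2$ concentric with good ones. Two points of $O_T$ at distance less than $\varepsilon/2$ lie in a common good ball. For other pairs we use the length of the truncation interval. Thus the truncated $F_T$ is $L'$-Lipschitz on $O_T$ for large $T$. By Lemma \ref{lem-couple}, $\bX^{\Gamma_\tau}\in O_T$ with probability tending to one.

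Let $(x_i)$ be dense in $O_T$. As in McShane's extension formula, consider the $L'$-Lipschitz functions
\[
x\mapsto\min_{i\le n}\Big(F_T(x_i)+L'\max_{j\le l}|\ell_j(x-x_i)|\Big).
\]
They converge to $F_T$ on $O_T$ as first $l$ and then $n$ tend to infinity. Truncate them to the same interval and mollify them in $\R^l$. Both operations preserve the Lipschitz bound, and dominated convergence finishes the proof.
\end{proof}

All limits involving $e_T$ are taken along this subsequence. Shifting $W$ by $h\in\cH$ adds to $X$ the path
\[
(\cA h)_t=(a(D)h)(t)-e^{-\Gamma t}(a(D)h)(0).
\]
In case (R) the lift is translated by this path, because $H>\frac13$; see \cite[Chapter 15]{FV}. The derivative of the observation in the direction of a path $v$ is $\bX'[v]=v$ in cases (M) and (H). In case (R) it is
\[
\bX'[v]=\Big(v,\ \int_s^tX_{s,u}\otimes dv_u+\int_s^tv_{s,u}\otimes dX_u\Big),
\]
with Young integrals. Each $\ell_j(\bX)$ lies in the sum of the chaoses of order at most two, and its Malliavin derivative in the direction $h$ is $\ell_j(\bX'[\cA h])$. For a random $w\in\cH$ in the domain of $\delta$, duality therefore gives
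\begin{equation}\label{ibp}
T^{-1/2}\,\E[e_T\delta(w)]=\E\big[dG_T(\bX)\,\bX'[\cA w]\big].
\end{equation}
Here $\tau$ is fixed, and $\bX$ and $\cA$ are taken at $\Gamma_\tau$. In the stable case the right side is at most $L'\,\E\|\bX'[\cA w]\|$ in modulus.

\begin{lem}\label{lem-score}
$\limsup\big|\Eb[e_T\xi_T(k_U)]-\langle A,U\rangle\big|\le\pi\sqrt\cR/b$.
\end{lem}
\begin{proof}
At any drift $\Gamma$ we have $\partial_UX_t=-\int_0^te^{-\Gamma(t-u)}UX_u\,du$. On $[0,T]$ this equals $\cA w$ for $w=-UY_T$. The derivative exists in $C^1[0,T]$, so $\partial_U\bX=\bX'[\cA w]$ in all three cases. Applying this and \eqref{ibp} at $\Gamma_\tau$, we get
\[
\frac d{d\tau}\E e_T=T^{-1/2}\,\E[e_T\delta(w)]-\langle A,U\rangle .
\]
By Proposition \ref{prop-quad}(i), Lemma \ref{lem-xi} and the continuity of $\Gamma\mapsto r$ in $L^2$, we have $T^{-1/2}\delta(w)-\xi_T(k_U)\to0$ in $L^2$, uniformly in $\tau$. Now integrate against $p$. The left side becomes $-\Eb[e_Tp'/p]$, whose modulus is at most $(\Eb e_T^2)^{1/2}\pi/b$.
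\end{proof}

\subsection{The mean-square distance}

\begin{prop}\label{prop-ms}
Every estimator satisfies $\cR(F)\ge V_0$. If $F$ is $L$-stable in case (M), then $\cR(F)+\lambda L^2\ge\Phi(\lambda)$ for all $\lambda\ge0$.
\end{prop}
\begin{proof}
Take $U=U_*$ in Lemma \ref{lem-score}. Then $\langle A,U\rangle=V_0$, and $\E\xi_T(k_U)^2\le V_0$ by \eqref{J0}. Letting $b\to\infty$ gives $V_0\le\sqrt{\cR V_0}$, which is the first claim.

For $\lambda>0$ take $U=J_\lambda^{-1}A$, $g=g_\lambda^A$ and $k=2\lambda r^{-1}gr$. By Lemma \ref{lem-g}, $k\in L^2\cap L^\infty$. Since $ak=2\lambda ga$, equation \eqref{syl} says that $(k_U-k)^\her=a^*ga$. Hence $\E\xi_T(k_U-k)^2\le\cV_\lambda$.

Let $w=\Pi k(D)\Pi W$, so that $\delta(w)=\sqrt T\xi_T(k)$. By Lemma \ref{lem-xi},
\[
(\E\|a(D)w\|_T^2)^{1/2}\le T^{-1/2}\big(\|\Pi(ak)(D)\|_\HS+\|k\|_\infty\|\Pi a(D)(1-\Pi)\|_\HS\big)\to\lambda\cS_\lambda^{1/2}.
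\]
Replacing $a$ by $a_{\Gamma_\tau}$ changes the left side by $o(1)$, uniformly in $\tau$. The second term of $\cA w$ contributes $O(T^{-1/2})$, since $(a(D)w)(0)$ has bounded variance. So \eqref{ibp} gives $\limsup|\Eb[e_T\xi_T(k)]|\le L'\lambda\cS_\lambda^{1/2}$. We insert $k_U=(k_U-k)+k$ in Lemma \ref{lem-score}, and let $b\to\infty$ and $L'\downarrow L$. By \eqref{Phi},
\[
\Phi(\lambda)\le(\cR\cV_\lambda)^{1/2}+\lambda L\cS_\lambda^{1/2}\le(\cR+\lambda L^2)^{1/2}\Phi(\lambda)^{1/2}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem-exp}
As $\lambda\downarrow0$,
\[
\Phi(\lambda)=V_0+\kappa\lambda^\beta+o(\lambda^\beta),\qquad
\kappa=\frac{\beta}{2\sin(\pi\beta)}\Big(\frac2{c_H}\Big)^\beta|U_*-U_*^\top|^2 .
\]
\end{lem}
\begin{proof}
Put $\rho_{jl}=1/f_j+1/f_l$. By \eqref{J},
\[
\langle U,(J_0-J_\lambda)U\rangle=\frac12\int\sum_{j,l}\frac{|(\partial_Uf)_{jl}|^2}{f_jf_l}\,\frac{\lambda\rho_{jl}}{1+\lambda\rho_{jl}}\,d\mu .
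\]
The first factors sum to the bounded function $4|k_U^\her|^2$, and $\rho_{jl}$ is locally integrable. So any bounded set of frequencies contributes $O(\lambda)$. At infinity, $\rho_{jl}\sim2|\omega|^{1+2H}/c_H$, and $4|k_U^\her|^2=\omega^{-2}(|U-U^\top|^2+o(1))$ by \eqref{high}. The substitution $\omega=(c_H/2\lambda)^\beta u$ yields
\[
\langle U,(J_0-J_\lambda)U\rangle=\frac{|U-U^\top|^2}{2\pi}\Big(\frac{2\lambda}{c_H}\Big)^\beta\int_0^\infty\frac{u^{2H-1}}{1+u^{1+2H}}\,du+o(\lambda^\beta).
\]
The integral equals $\pi\beta/\sin(\pi\beta)$. Finally, $\Phi(\lambda)-V_0=\langle U_*,(J_0-J_\lambda)U_*\rangle+O(\lambda^{2\beta})$.
\end{proof}

\subsection{The H\"older and rough path distances}

The perturbation in Proposition \ref{prop-ms} is Gaussian, so its supremum over $[0,T]$ is not bounded in $T$. We now construct a bounded one. Assume that $U_*$ is not symmetric, and choose distinct coordinate vectors $z,\tilde z\in\R^d$ with $c_0=z^\top(U_*-U_*^\top)\tilde z\ne0$. Choose a real even function $\varsigma\in C_c^\infty(\R\setminus\{0\})$ such that
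\begin{equation}\label{cancel}
\int\frac{\varsigma(\nu)}{|\nu|}\,d\mu(\nu)=1,\qquad\text{and, if }H\ne\tfrac12,\qquad\int\frac{\varsigma(\nu)}{|\nu|^{2H}}\,d\mu(\nu)=0 .
\end{equation}
The first condition will keep the correlation with the score. The second will cancel the leading change in the L\'evy area.

Let $\theta$ and $\tilde\theta$ be real Schwartz functions with the following Fourier transforms. That of $\theta$ is real, even, belongs to $C_c^\infty(\R\setminus\{0\})$, and equals $1$ on the support of $\varsigma$. That of $\tilde\theta$ is $-i\operatorname{sgn}(\nu)\varsigma(\nu)$. For an integer $K\ge1$ define
\[
h_j(t)=\sqrt K\,\theta(Kt-j)z,\qquad \tilde h_j(t)=\sqrt K\,\tilde\theta(Kt-j)\tilde z,
\]
\[
\epsilon_j=\sin W(\tilde h_j),\qquad w=\sum_{j=1}^{KT}\epsilon_jh_j .
\]
We shall use the following consequence of Plancherel's theorem. If $\widehat\psi$ is bounded and supported in a fixed compact set, then
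\begin{equation}\label{bessel}
\Big|\sum_jb_j\sqrt K\,\psi(K\cdot-j)\Big|_{L^2}^2\le C\|\widehat\psi\|_\infty^2\sum_jb_j^2 .
\end{equation}

\begin{lem}\label{lem-osc}
In case (H), and in case (R) with $H\ne\frac12$, we have $\E\|\bX'[\cA w]\|\le CK^{\alpha-H}$. The constant is independent of $K$ and $T$, and uniform for drifts near $\Gamma$.
\end{lem}
\begin{proof}
\emph{Step 1: the first level.} Let $v=\cA w$ and $v^j=a(D)h_j$. Then
\[
v^j_t=c_H^{1/2}K^{-H}\int|\nu|^{1/2-H}(i\nu+\Gamma/K)^{-1}z\,\widehat\theta(\nu)\,e^{i\nu(Kt-j)}\,d\mu(\nu).
\]
Integration by parts in $\nu$ gives
\begin{equation}\label{decay}
|v^j_t|+K^{-1}|\dot v^j_t|\le CK^{-H}(1+|Kt-j|)^{-4}.
\end{equation}
Since $|\epsilon_j|\le1$, we get $|v|\le CK^{-H}$ and $|\dot v|\le CK^{1-H}$ on $[0,T]$. Hence $|v|_{\alpha,n}\le CK^{\alpha-H}$ for all $n$. This settles case (H).

\emph{Step 2: moments of the second level.} In case (R), put $\mathbb Y_{s,t}=\int_s^tX_{s,u}\otimes dv_u$. The second level of $\bX'[v]$ is $\mathbb Y_{s,t}-\mathbb Y_{s,t}^\top+v_{s,t}\otimes X_{s,t}$. We claim that, for $l=t-s\le1$ and $2\le q<\infty$,
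\begin{equation}\label{area}
\|\mathbb Y_{s,t}\|_{L^q}\le C_qK^{\alpha-H}l^{\alpha+H}=C_qK^{-2H}(Kl)^{\alpha+H}.
\end{equation}
If $Kl\le1$, this follows from $\|\mathbb Y_{s,t}\|_{L^q}\le C_qK^{1-H}l^{1+H}$.

Let $Kl>1$. Terms of size $O(K^{-H}l^H)$ in $L^q$ are then admissible in \eqref{area}. The exponential terms in $X$ and in $v$ are smooth, and each contributes $O(K^{-H}l)$; for the one in $X$, integrate by parts. So we may replace $\mathbb Y_{s,t}$ by $\sum_j\epsilon_j\int_s^t\oX_{s,u}\otimes\dot v_u^j\,du$. We compare this sum with
\[
Z=\sum_{j:\ j/K\in[s,t]}\epsilon_j\zeta_j,\qquad
\zeta_j=\int_\R\oX_u\otimes\dot v^j_u\,du=\int_\R\oX_{s,u}\otimes\dot v^j_u\,du,
\]
where still $1\le j\le KT$. The difference involves only pairs $(u,j)$ for which exactly one of $u$ and $j/K$ lies in $[s,t]$. By \eqref{decay}, its $L^q$ norm is at most
\[
C_qK^{1-H}\int_\R|u-s|^H\big(1+K\operatorname{dist}(u,\{s,t\})\big)^{-3}du\le C_qK^{-H}l^H .
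\]

Each entry of $\zeta_j$ has the form $W(\sqrt K\psi(K\cdot-j))$, where $\widehat\psi$ is supported in the support of $\widehat\theta$ and $\|\widehat\psi\|_\infty\le CK^{-2H}$. The sum $Z$ has at most $2Kl$ terms. The product rule and \eqref{bessel} give
\[
|\nabla Z|_\cH\le C\Big(\sum_{j/K\in[s,t]}|\zeta_j|^2\Big)^{1/2}+CK^{-2H}(Kl)^{1/2}.
\]
By the Gaussian Poincar\'e inequality $\|Z-\E Z\|_{L^q}\le C_q\||\nabla Z|_\cH\|_{L^q}$, we get $\|Z-\E Z\|_{L^q}\le C_qK^{-2H}(Kl)^{1/2}$. This is admissible, since $\alpha+H>\frac12$.

For the mean, let $c_1=\E\cos W(\tilde h_j)=\exp(-|\tilde\theta|_{L^2}^2/2)$. Gaussian integration by parts and Plancherel's theorem give
\[
\begin{split}
\E[\epsilon_j\zeta_j]&=c_1\int_\R(a(D)\tilde h_j)(u)\otimes\dot v^j_u\,du
=-c_1K\int|\nu|\,\varsigma(\nu)\,a(K\nu)\tilde zz^\top a(K\nu)^*\,d\mu(\nu)\\
&=-c_1c_HK^{-2H}\,\tilde zz^\top\int\frac{\varsigma(\nu)}{|\nu|^{2H}}\,d\mu(\nu)+O(K^{-1-2H}).
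\end{split}
\]
The main term vanishes by \eqref{cancel}. Hence $|\E Z|\le CK^{-2H}l$, and \eqref{area} is proved.

\emph{Step 3: chaining.} We argue as in Kolmogorov's criterion for rough paths \cite[Theorem 3.1]{FH}. A subinterval of $[n-1,n]$ with dyadic endpoints is a union of dyadic intervals, with at most two of each length. Since $\mathbb Y_{s,t}=\mathbb Y_{s,u}+\mathbb Y_{u,t}+X_{s,u}\otimes v_{u,t}$, it follows that
\[
|\mathbb Y|_{2\alpha,n}\le C\sum_{i\ge0}2^{2\alpha i}\max_{[s,t]}|\mathbb Y_{s,t}|+C|X|_{\alpha,n}|v|_{\alpha,n}.
\]
The maximum is over the $2^i$ dyadic intervals of length $2^{-i}$ in $[n-1,n]$. Take $1/q<H-\alpha$ in \eqref{area}. The moments of $|X|_{\alpha,n}$ are bounded in $n$, so the right side has $L^2$ norm at most $CK^{\alpha-H}$. Averaging the squares over $n$ completes the proof.
\end{proof}

\begin{prop}\label{prop-osc}
Suppose that $U_*$ is not symmetric. In case (H), and in case (R) with $H\ne\frac12$, every $L$-stable estimator satisfies
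\[
\cR(F)\ge V_0+c(1+L)^{-1/(H-\alpha)} .
\]
\end{prop}
\begin{proof}
Take $U=U_*$ and write $\xi=\xi_T(k_U)$. By Lemmas \ref{lem-red} and \ref{lem-score},
\begin{equation}\label{close}
\limsup\Eb(e_T-\xi)^2\le\cR-V_0+2\pi\sqrt\cR/b .
\end{equation}
The families $(W(h_j))$ and $(W(\tilde h_j))$ are independent, since $z\perp\tilde z$. Hence
\[
\Xi:=T^{-1/2}\delta(w)=T^{-1/2}\sum_{j=1}^{KT}\epsilon_jW(h_j),
\]
and $\E\Xi^2\le CK$ by \eqref{bessel}. By \eqref{ibp} and Lemma \ref{lem-osc}, $|\Eb[e_T\Xi]|\le CL'K^{\alpha-H}$.

The component of $\epsilon_jW(h_j)$ in the second chaos is $c_1W(\tilde h_j)W(h_j)$, with $c_1>0$ as above. Therefore
\[
\E[\xi\,\Xi]=\frac{2c_1}T\sum_{j=1}^{KT}\langle\Pi h_j,k_U^\her(D)\Pi\tilde h_j\rangle_\cH .
\]
Since $\theta$ and $\tilde\theta$ decay rapidly, removing the two factors $\Pi$ changes the sum by $O(1)$. All its terms are then equal. By \eqref{high} and \eqref{cancel},
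\[
\lim_{T\to\infty}\E[\xi\,\Xi]=2c_1K\int(-i\operatorname{sgn}\nu)\,\varsigma(\nu)\,z^\top k_U^\her(K\nu)\tilde z\,d\mu(\nu)=c_0c_1+O(1/K).
\]
Apply the Cauchy-Schwarz inequality to $\Eb[(\xi-e_T)\Xi]$ and use \eqref{close}. Letting $b\to\infty$ and $L'\downarrow L$, we obtain
\[
|c_0|c_1-CK^{-1}-CLK^{\alpha-H}\le C\sqrt{K(\cR-V_0)} .
\]
For $K=\lceil C'(1+L)^{1/(H-\alpha)}\rceil$ with $C'$ large, the left side is at least $|c_0|c_1/2$.
\end{proof}

\subsection{The optimal risk}

We can now prove the main theorem.

\begin{thm}\label{thm-main}
Let $H\in(0,1)$, $\Gamma\in\Theta$, $A\in\cE\setminus\{0\}$ and $U_*=J_0^{-1}A$. Consider the distance (M), the distance (H), or the distance (R) with $H\ne\frac12$. The infimum of the risk over all estimators is $V_0=\langle A,U_*\rangle$, and the following hold.

(i) If $U_*$ is symmetric, then $\cS_0<\infty$ and $V(L)=V_0$ for all $L\ge\cS_0^{1/2}$.

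(ii) If $U_*$ is not symmetric, then no estimator with risk $V_0$ is $L$-stable for any finite $L$. For all large $L$,
\[
cL^{-1/(H-\alpha)}\le V(L)-V_0\le CL^{-1/(H-\alpha)} .
\]

(iii) For the distance (M) and $L^2>\inf_{\lambda>0}\cS_\lambda$,
\[
V(L)=\sup_{\lambda\ge0}\big(\langle A,J_\lambda^{-1}A\rangle-\lambda L^2\big).
\]
Moreover, with $\kappa$ as in Lemma \ref{lem-exp},
\[
\lim_{L\to\infty}L^{1/H}(V(L)-V_0)=(1-\beta)\,\beta^{1/(2H)}\kappa^{1+1/(2H)} .
\]
All upper bounds are obtained within the family \eqref{est}.
\end{thm}
\begin{proof}
By Theorem \ref{thm-est}, Proposition \ref{prop-ms}, \eqref{Phi} and Lemma \ref{lem-exp},
\begin{equation}\label{sand}
V_0\le\cV_\lambda\le\Phi(\lambda)\le V_0+C\lambda^\beta,\qquad0<\lambda\le1 .
\end{equation}
So the infimum over all estimators is $V_0$.

For $\lambda>0$, consider the quadratic form $g\mapsto2\int|a^*ga|^2d\mu+4\lambda\int|ga|^2d\mu$ on Hermitian symbols. If $\lambda'\ge0$ and $\cS_{\lambda'}<\infty$, the associated inner product of $g^A_{\lambda'}$ and $g^A_\lambda$ is $\Phi(\lambda)$, by \eqref{syl} and \eqref{unb}. The Cauchy-Schwarz inequality gives
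\begin{equation}\label{var}
\Phi(\lambda)\le\cV_{\lambda'}+\lambda\cS_{\lambda'} .
\end{equation}

(i) By \eqref{J0}, $m^2g_0^A$ is a constant matrix, so $\cS_0\le C\int m^{-2}|r|^2d\mu<\infty$. From \eqref{Phi}, \eqref{var} with $\lambda'=0$, and $\cV_\lambda\ge V_0$, we get $\cS_\lambda\le\cS_0$. Thus every $\langle A,\widehat\Gamma^\lambda\rangle$ is $\cS_0^{1/2}$-stable for (M), and hence for the other distances. Let $\lambda\downarrow0$ in \eqref{sand}.

(iii) The lower bound is Proposition \ref{prop-ms}. By Lemma \ref{lem-g} and dominated convergence, $\cS_\lambda$ is continuous on $(0,\infty)$. If $\cS_\lambda=L^2$ for some $\lambda>0$, then $V(L)\le\cV_\lambda=\Phi(\lambda)-\lambda L^2$. Otherwise $\cS_\lambda<L^2$ for all $\lambda>0$, and \eqref{sand} gives $V(L)\le\Phi(0)$. This proves the formula. By \eqref{var} with $\lambda'=1$, for large $L$ the supremum may be restricted to any given neighborhood of $0$. The limit now follows from Lemma \ref{lem-exp} and
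\[
\sup_{\lambda\ge0}(\kappa\lambda^\beta-\lambda L^2)=(1-\beta)\kappa\,(\kappa\beta/L^2)^{1/(2H)} .
\]

(ii) For (M), use (iii) with $\kappa>0$ and the monotonicity of $V$. For (H) and (R), the lower bound is Proposition \ref{prop-osc}. For the upper bound, choose $\lambda$ so that the constant in Proposition \ref{prop-hold} equals $L$, and apply \eqref{sand}.
\end{proof}

\begin{rem}
If $\cE$ consists of symmetric matrices, we are always in case (i). If $\cE=\R^{d\times d}$, then $U_*=A\Lambda^{-1}$. For the entry $\Gamma_{ij}$ with $i\ne j$, we have $(U_*)_{ij}=(\Lambda^{-1})_{jj}>0$ and $(U_*)_{ji}=0$. So every off-diagonal entry is in case (ii), at every $\Gamma\in\Theta$.
\end{rem}

\begin{rem}
The restriction $H\ne\frac12$ in case (R) cannot be removed. For $H=\frac12$, the classical efficient estimator is the maximum likelihood estimator studied in \cite{DFM}. Near the observation it is a smooth function of $T^{-1}\int_0^TX_t\otimes X_t\,dt$ and $T^{-1}\sum_{n\le T}(X_{n-1}\otimes X_{n-1,n}+\mathbb X_{n-1,n})$. Both are Lipschitz on bounded sets for (R), uniformly in $T$. In our proof, $H=\frac12$ is the one value at which the two conditions in \eqref{cancel} contradict each other.
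\end{rem}

\section{Estimation based on high-frequency data}\label{sec-disc}

Suppose that for each $n$ the process is recorded, possibly with errors, at times $0=t^n_0<\dots<t^n_n$. Let $h_n$ be the largest step and $T_n=\lfloor t_n^n\rfloor$. Let $X^{(n)}$ be the linear interpolation of the recorded values. We denote by $\eta_n$ the $\|\cdot\|_{T_n}$ norm of the linear interpolation of the errors, which is at most the largest error.

\begin{thm}\label{thm-disc}
Let $H\in(0,1)$, $\Gamma\in\Theta$ and $\lambda>0$. In the setting of Theorem \ref{thm-sym}, $\lambda=0$ is also allowed.

(i) If $T_n\to\infty$, $h_n\to0$ and $\eta_n\to0$ almost surely, then $\widehat\Gamma^\lambda_{T_n}(X^{(n)})\to\Gamma$ almost surely. The times and the errors may depend on the whole path.

(ii) If the times are non-random, $T_n\to\infty$, $T_nh_n^{2H}\to0$, and $\sqrt{T_n}\,\eta_n\to0$ in probability, then for every $A\in\cE$
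\[
\sqrt{T_n}\,\langle A,\widehat\Gamma^\lambda_{T_n}(X^{(n)})-\Gamma\rangle\to N(0,\cV_\lambda)\quad\text{in law}.
\]
\end{thm}
\begin{proof}
(i) For $0<h\le1$ let $O_h(t)=\sup_{|u-t|\le h}|\oX_u-\oX_t|$. Once $h_n\le h$, the interpolation of the exact values differs from $X_t$ by at most $O_h(t)+Ce^{-ct}|x_0-\oX_0|$. By the ergodic theorem, almost surely for all rational $h$,
\[
\limsup_{n\to\infty}\|X^{(n)}-X\|_{T_n}\le(\E O_h(0)^2)^{1/2}.
\]
The right side tends to zero with $h$. The claim follows from Theorem \ref{thm-est}(i) and (ii), applied to a basis of $\cE$, or from Theorem \ref{thm-sym}.

(ii) Since $\E|X_{s,t}|^2\le C|t-s|^{2H}$, we have $\|X^{(n)}-X\|_{T_n}\le O_{\mathbb P}(h_n^H)+\eta_n=o_{\mathbb P}(T_n^{-1/2})$. By the Lipschitz bounds, replacing $X$ by $X^{(n)}$ does not change the limit law.
\end{proof}

\begin{rem}
For exact observations at spacing $h$, part (i) needs only $h\to0$ and $nh\to\infty$. Part (ii) needs in addition $nh^{1+2H}\to0$. This follows from the condition $nh^p\to0$ with $p<1+H$ under which consistency is proved in \cite{QX}. Neither part requires observations of the L\'evy area.
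\end{rem}

\end{document}
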